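\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\im}{im}

\title{A Behavioral Theory for Linear Stochastic Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

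\begin{document}
\maketitle

\begin{abstract}
We study finite systems of linear It\^o differential algebraic equations with constant coefficients, driven by a finite-dimensional Wiener process. Nothing is assumed about regularity, the index, or the equations in which the noise appears. Our main result characterizes these systems by their trajectories. A mean-square closed, linear, time-invariant set of processes adapted to the Wiener filtration has a finite-dimensional state space, if and only if it is the closure of a linear image of the solution set of a homogeneous system of this kind. Each such set has a canonical realization, which is unique up to feedback equivalence. On infinitely It\^o differentiable processes, we further prove a fundamental principle and a duality with finitely presented modules over a free algebra. These yield an elimination theorem, all solvability conditions for smooth data, a classification of behaviors, and a criterion for behavioral controllability.
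\end{abstract}

\section{Introduction}
This paper is about stochastic descriptor systems of the form
\begin{equation}\label{eq:sdae}
\dd Ez(t)=\big(A_0z(t)+f_0(t)\big)\dd t+\sum_{j=1}^d\big(A_jz(t)+f_j(t)\big)\dd w_j(t),
\end{equation}
where $d\ge1$ and $E,A_0,\dots,A_d\in\R^{l\times k}$ are arbitrary. The vector $z$ collects states and inputs. Throughout, $w=(w_1,\dots,w_d)$ is the coordinate process on the Wiener space $\Omega$, and $(\cF_t)_{t\ge0}$ is its augmented filtration. We put $w_0(t):=t$. By $\cL$ we denote the separable Fr\'echet space of real progressively measurable processes, modulo null sets, with
\[
\|z\|_\tau^2:=\bE\int_0^\tau|z(t)|^2\,\dd t<\infty\qquad\text{for all }0<\tau<\infty.
\]
Closures always refer to these seminorms. We call $z\in\cL$ an \emph{It\^o process}, if it has a representative
\[
z(t)=z(0)+\sum_{j=0}^d\int_0^tz_j(s)\,\dd w_j(s),\qquad z(0)\in\R,\quad z_j\in\cL.
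\]
The integrands are unique, and we write $\partial_jz:=z_j$. Thus $\partial_0z$ is the drift and $\partial_1z,\dots,\partial_dz$ are the diffusion coefficients. A \emph{solution} of \eqref{eq:sdae} is a process $z\in\cL^k$ such that $Ez$ is an It\^o process with $\partial_jEz=A_jz+f_j$ for $j=0,\dots,d$.

\citet{MPV20} treat control systems with a regular pencil and additive noise, that is, $A_1=\dots=A_d=0$. They show that their system has solutions only if the noise avoids the algebraic part. They then use two behavioral notions, the system space and behavioral stabilizability, to solve a discounted optimal control problem. Their arguments reduce these questions to the deterministic theory, and they point out that multiplicative noise requires an extension of that theory. Here we develop its behavioral foundations.

In the deterministic case these foundations are classical. Linear systems can be characterized by properties of their trajectory sets, see \citet{W86,W91} and, for continuous time, \citet{L07}. The fundamental principle of Ehrenpreis, Malgrange and Palamodov says that a system with constant coefficients is solvable whenever its formal compatibility conditions hold. \citet{O90} derived from it a duality between solution sets and modules. The consequences for elimination and controllability are presented in \citet{PW98}.

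For stochastic systems much less is known. \citet{W13} defined open stochastic systems, and \citet{BS17} studied a time-invariant version. \citet{F23} ask for a stochastic behavioral theory and develop one in discrete time with additive noise. \citet{AF06} solve descriptor systems with additive noise in spaces of generalized processes. For multiplicative noise, the closest works are \citet{LNW24} and \citet{LWW26}. The latter, which also allows jumps, reduces \eqref{eq:sdae} with $f=0$ to a standard stochastic differential equation by a Wong sequence. It also characterizes the systems that are uniquely solvable for every square-integrable input. To our knowledge, there is no intrinsic characterization, fundamental principle, or duality theorem for It\^o descriptor systems.

In this work we prove all three. The main result is Theorem~\ref{thm:main}. It starts from a closed subspace of $\cL^q$ which is invariant under restarting at a later time, and in which the trajectories that can start from rest have finite codimension. No equation, input-output partition, or semimartingale property is assumed. We show that these subspaces are exactly the closures of the sets $\{Cz: z\text{ solves \eqref{eq:sdae} with }f=0\}$, and that each has a canonical realization. Taking the closure matters. Unlike a deterministic equation, an It\^o equation can be lost in a mean-square limit, even if the limit is smooth. We determine by a finite algorithm which equations remain.

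The algebraic part rests on the fact that $\partial_0,\dots,\partial_d$ generate a free algebra. Over this algebra we prove the fundamental principle and the duality for finite systems and smooth processes (Theorem~\ref{thm:fp}). This gives all solvability conditions for \eqref{eq:sdae} with smooth data, together with their exact number (Theorem~\ref{thm:wp}). It also leads to a classification of behaviors (Theorem~\ref{thm:class}) and a controllability criterion (Theorem~\ref{thm:contr}).

Several ingredients are borrowed. Noncommuting indeterminates for iterated integrals go back to \citet{Fl81}, and iterated drift and diffusion coefficients are familiar from stochastic Taylor expansions \citep{KP92}. The algebra we need is due to \citet{C06} and \citet{Le69}. \citet{Y04} studies behaviors of formal signals over noncommutative rings, and \citet{P23} identifies abstract conditions on a signal module that imply duality and elimination. Theorem~\ref{thm:fp} shows that It\^o processes satisfy these conditions.

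\section{Formulation of the problem}
We introduce two notions of a linear stochastic system, one by equations and one by trajectories. We then treat the case in which $E$ has full row rank. The letter $c$ denotes constants that may change from line to line.

A process is \emph{smooth}, if $\partial_\alpha z:=\partial_{j_1}\cdots\partial_{j_\nu}z$ exists for every word $\alpha=j_1\dots j_\nu$ in the letters $0,\dots,d$. We write $|\alpha|:=\nu$. The space $\cS$ of smooth processes is dense in $\cL$, as one sees by convolving in time with mollifiers supported in $(0,\varepsilon)$. It is a left module over the algebra
\[
\cR:=\R\langle\partial_0,\dots,\partial_d\rangle
\]
of polynomials in $d+1$ noncommuting variables. The action is local: if $z$ vanishes on a time interval of positive length, then so does $\partial_jz$.

\begin{definition}
A matrix $P\in\cR^{p\times k}$ is called an \emph{It\^o operator}, and $\ker P:=\{z\in\cS^k:Pz=0\}$ is called a \emph{behavior}. Two behaviors are \emph{isomorphic}, if there are It\^o operators which induce mutually inverse maps between them.
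\end{definition}

With $P$ we associate the finitely presented module $M(P):=\cR^{1\times k}/\cR^{1\times p}P$. Evaluation at the generators identifies $\Hom_\cR(M(P),\cS)$ with $\ker P$. We use the following theorem \citep[Chap.~2]{C06}: \emph{every submodule of a free $\cR$-module is free, and the rank of a free $\cR$-module is unique.}

For the second notion, let $\omega\oplus_t\omega'$ be the path that follows $\omega$ up to time $t$ and then continues with the increments of $\omega'$. The \emph{restart} of $y\in\cL^q$ at time $t$ is the $\cF_t$-measurable random element $\theta_ty$ of $\cL^q$ given by
\[
(\theta_ty)(\omega):\ (s,\omega')\mapsto y(t+s,\omega\oplus_t\omega').
\]
Independence of increments gives
\begin{equation}\label{eq:split}
\|y\|_{t+\tau}^2=\|y\|_t^2+\bE\|\theta_ty\|_\tau^2 .
\end{equation}
A process can be specified by its restriction to $[0,t]$ and its restart at $t$. We use three standard facts. Restarting at $t$ and then at $s$ is the same as restarting at $t+s$. Expectations for the restarted process are conditional expectations given $\cF_t$. The restart of an It\^o process is almost surely an It\^o process, with $\partial_j\theta_t=\theta_t\partial_j$.

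For $H\in\cF_t$, let $\sigma_{t,H}y$ be the process that vanishes on $[0,t]$ and whose restart at $t$ is $1_Hy$.

\begin{definition}[Time-invariance, order]
A closed subspace $\cY\subseteq\cL^q$ is \emph{time-invariant}, if $\theta_ty\in\cY$ almost surely for all $y\in\cY$ and $t\ge0$. The space of trajectories that can start from rest is
\[
\cY_0:=\{y\in\cY:\ \sigma_{t,H}y\in\cY\text{ for all }t\ge0\text{ and }H\in\cF_t\}.
\]
We call $\cY/\cY_0$ the \emph{state space} of $\cY$, and its dimension the \emph{order} of $\cY$.
\end{definition}

A \emph{state system} $\Sigma$ consists of linear maps $E,A_0,\dots,A_d:Z\to X$ between finite-dimensional spaces such that $E$ is onto. In suitable coordinates, $z=(x,u)\in\R^n\times\R^m$ and $Ez=x$. Its solutions are those of \eqref{eq:sdae} with $f=0$. The smooth ones form the behavior $\cB_\Sigma=\ker P_\Sigma$, where $P_\Sigma$ has the block rows $\partial_jE-A_j$, $j=0,\dots,d$.

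A \emph{realization} is a state system with an output map $C:Z\to\R^q$. Its \emph{output set} is
\[
\cY(\Sigma):=\{Cz:\ z\text{ is a solution of }\Sigma\}\subseteq\cL^q .
\]
A state system is regarded as a realization with $C=0$. Two realizations are \emph{feedback equivalent}, if there are invertible matrices $G,T$ with
\begin{equation}\label{eq:feedback}
EG=TE',\qquad A_jG=TA_j'\quad(j=0,\dots,d),\qquad CG=C'.
\end{equation}

\begin{lemma}\label{lem:state}
Let $\Sigma$ be a state system.
\begin{enumerate}[a)]
\item For all $x(0)\in\R^n$, $u\in\cL^m$ and $f_j\in\cL^n$, equation \eqref{eq:sdae} has a unique solution $(x,u)$, and
\[
\sup_{t\le\tau}\bE|x(t)|^2\le c_\tau\big(|x(0)|^2+\|u\|_\tau^2+\|f\|_\tau^2\big).
\]
If $u$ and $f$ are smooth, then so is $x$. In particular, for smooth $f$ the smooth solutions are dense in the set of all solutions.
\item The rows of $P_\Sigma$ are linearly independent over $\cR$.
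\item Modulo these rows, each element of $\cR^{1\times(n+m)}$ has the form $(a,r)$ with $a\in\R^{1\times n}$ and $r\in\cR^{1\times m}$. If $ax+ru=0$ on $\cB_\Sigma$, then $a=0$ and $r=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Existence, uniqueness and the estimate are standard. Smoothness follows by induction from $\partial_jx=A_jz+f_j$, and density follows by approximating $u$.

For b), let $\sum_jr_j(\partial_jE-A_j)=0$, where the rows $r_j$ are not all zero and have largest degree $\nu$. The terms of degree $\nu+1$ that end in $\partial_j$ show that the part of degree $\nu$ of $r_jE$ vanishes for each $j$. This is impossible, as $E$ has full row rank.

For c), the relations $\partial_jx=A_jz$ replace a nonempty word applied to $x$ by a shorter word applied to $(x,u)$. This gives the stated form. If $ax+ru=0$ on $\cB_\Sigma$, then taking $u=0$ and $t=0$ gives $a=0$. For each word $\alpha$ there is an iterated integral $I_\alpha\in\cS$ of the constant $1$ with $(\partial_\beta I_\alpha)(0)=\delta_{\alpha\beta}$ for all words $\beta$. Using these as inputs shows that all coefficients of $r$ vanish.
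\end{proof}

\section{Stochastic descriptor systems}
We now drop the rank condition on $E$. The data must then satisfy compatibility conditions, and these may involve their It\^o derivatives.

\begin{example}\label{ex:comp}
Let $d=1$ and consider, with smooth data,
\[
\dd x_2=(x_1+a_1)\,\dd t+b_1\,\dd w,\qquad 0=(x_2+a_2)\,\dd t+b_2\,\dd w .
\]
A solution exists, if and only if $b_2=0$ and $b_1+\partial_1a_2=0$. For $a_1=a_2=0$ this is the conclusion of \citet[Example~1]{MPV20}. In general, noise in the first equation is admissible when it matches the martingale part of $a_2$.
\end{example}

\subsection{The fundamental principle}
The next lemma is a state space form of a known fact about modules over free algebras, cf.\ \citet{Le69}.

\begin{lemma}\label{lem:real}
For every $P\in\cR^{p\times q}$ there is a realization $\Sigma$ with $M(P)\cong M(P_\Sigma)$ such that $z\mapsto Cz$ is an isomorphism from $\cB_\Sigma$ onto $\ker P$.
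\end{lemma}
\begin{proof}
Let $\nu\ge1$ bound the degree of $P$, and let $\bar y$ be the column of generators of $M(P)$. Let $M_i$ be the real span of the entries of $\partial_\alpha\bar y$ with $|\alpha|\le i$. Choose a basis $\bar x$ of $M_{\nu-1}$ and extend it to a basis $\bar z=(\bar x,\bar u)$ of $M_\nu$. The identities $\bar x=E\bar z$, $\partial_j\bar x=A_j\bar z$ and $\bar y=C\bar z$ define $\Sigma$.

Let $\hat z$ be the column of generators of $M(P_\Sigma)$. Then $\hat z\mapsto\bar z$ defines a homomorphism $M(P_\Sigma)\to M(P)$. The real linear map $\iota:M_\nu\to M(P_\Sigma)$ with $\bar z\mapsto\hat z$ commutes with each $\partial_j$ on $M_{\nu-1}$. By induction, $r\iota(\bar y)=\iota(r\bar y)$ for every row $r$ of degree at most $\nu$. Hence $P\iota(\bar y)=0$, and $\bar y\mapsto\iota(\bar y)=C\hat z$ defines a homomorphism $M(P)\to M(P_\Sigma)$ that extends $\iota$. The two homomorphisms are inverse to each other on generators. Applying $\Hom_\cR(\cdot,\cS)$ gives the last claim.
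\end{proof}

\begin{theorem}[Fundamental principle, elimination, duality]\label{thm:fp}
Let $P\in\cR^{p\times k}$. The rows $r\in\cR^{1\times p}$ with $rP=0$ form a free module of finite rank. Let the rows of $Q$ be a basis of it. Then the following statements hold:
\begin{enumerate}[a)]
\item For $f\in\cS^p$, the equation $Pz=f$ has a solution $z\in\cS^k$, if and only if $Qf=0$.
\item For $P'\in\cR^{p\times q}$ we have $\{y\in\cS^q:P'y\in P\cS^k\}=\ker QP'$. In particular, the image of a behavior under an It\^o operator is a behavior.
\item An It\^o operator vanishes on $\ker P$, if and only if it is a left multiple of $P$.
\item The functor $\Hom_\cR(\cdot,\cS)$ is an exact duality between finitely presented $\cR$-modules and behaviors, where morphisms of behaviors are the maps induced by It\^o operators.
\end{enumerate}
\end{theorem}
\begin{proof}
The row module $N:=\cR^{1\times p}P$ is free, so the map $r\mapsto rP$ onto $N$ splits. Its kernel is therefore finitely generated, and it is free.

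The condition $Qf=0$ is clearly necessary in a). It says that $rP\mapsto rf$ is a well-defined homomorphism $N\to\cS$. A solution $z$ is the same as an extension of this map to $\cR^{1\times k}$. All homomorphisms $N\to\cS$ extend, if and only if $\Ext^1_\cR(M(P),\cS)=0$. This condition depends only on the module $M(P)$. It holds for $P_\Sigma$ by Lemma~\ref{lem:state}~a), and hence for $P$ by Lemma~\ref{lem:real}. This proves a), and b) is the case $f=P'y$.

Statement c) says that no nonzero element of $M(P)$ is annihilated by all homomorphisms into $\cS$. This also depends only on the module, and it holds for $M(P_\Sigma)$ by Lemma~\ref{lem:state}~c).

By c), an It\^o operator $G$ maps $\ker P$ into $\ker P'$ exactly when $r\mapsto rG$ induces a homomorphism $M(P')\to M(P)$. It vanishes on $\ker P$ exactly when that homomorphism is zero. Every homomorphism has this form, so the functor is a duality. It is exact because $\Ext^1$ vanishes.
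\end{proof}

By c), every behavior is the kernel of an operator $P\in\cR^{p\times k}$ with independent rows, and $P$ is unique up to an invertible left factor. Suppose that $\ker P$ is isomorphic to the behavior of a state system with $n$ states and $m$ inputs. Then Schanuel's lemma and Lemma~\ref{lem:state}~b) give $p+(n+m)=(d+1)n+k$, that is,
\begin{equation}\label{eq:index}
k-p=m-dn .
\end{equation}
For instance, if $p$ independent equations in $k$ unknowns have a finite-dimensional solution space, then $m=0$. So the dimension is $(p-k)/d$, whatever the degrees of the equations are. This is the formula of \citet{Le69}, read as a statement on stochastic equations.

We return to \eqref{eq:sdae} and to solutions that need not be smooth. As in \citet{MPV20}, the \emph{system space} $\cV\subseteq\R^k$ is the smallest subspace in which all solutions for $f=0$ take their values almost everywhere.

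\begin{theorem}[Well-posedness]\label{thm:wp}
Let $P$ have the block rows $\partial_jE-A_j$, let $Q$ be as in Theorem~\ref{thm:fp}, and let $f=(f_0,\dots,f_d)$ be smooth. Then the following statements are equivalent:
\begin{enumerate}[a)]
\item Equation \eqref{eq:sdae} has a solution in $\cL^k$.
\item Equation \eqref{eq:sdae} has a solution in $\cS^k$.
\item $Qf=0$.
\end{enumerate}
For $f=0$, the solutions are those of the state system obtained by restricting $E,A_0,\dots,A_d$ to maps $\cV\to E\cV$. With $n=\dim E\cV$ and $m=\dim\cV-n$, the operator $Q$ has exactly $(d+1)l-k+m-dn$ rows.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:fp} gives b) $\Leftrightarrow$ c), and b) $\Rightarrow$ a) is trivial. For a) $\Rightarrow$ b) we use the Wong sequence, as in \citet{LWW26}, and keep track of the data.

Regard $E$ and $A_j$ as maps $Z\to X$. If $E$ is onto, then Lemma~\ref{lem:state} applies. Otherwise let $\pi:X\to X/EZ$ be the quotient map and $Z':=\bigcap_j\ker\pi A_j$. Each solution satisfies $\pi A_jz=-\pi f_j$ for all $j$. Applying a generalized inverse, we write $z=z^*+z'$, where $z^*$ is a constant linear function of $f$ and $z'$ takes values in $Z'$. Since a solution exists, $\pi(A_jz^*+f_j)=0$. Thus the equation is equivalent to one for $z'$ with maps $Z'\to EZ$ and with the smooth, $EZ$-valued data $f_j+A_jz^*-\partial_jEz^*$. Induction on $\dim X$ gives b).

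For $f=0$ the procedure ends with a state system on a subspace of $\R^k$. Every vector of this subspace is the initial value of a smooth solution, so the subspace is $\cV$. By \eqref{eq:index}, the row module of $P$ has rank $k-m+dn$. Subtracting this from $(d+1)l$ gives the number of rows of $Q$.
\end{proof}

A square system with $m=0$ thus has exactly $d(l-n)$ independent solvability conditions. In Example~\ref{ex:comp} this number is two.

\subsection{Classification of behaviors}
By the Smith form, a deterministic behavior is isomorphic to the product of a free and an autonomous one. In the stochastic case the second factor is a control system.

\begin{definition}
A realization is \emph{reduced}, if the map $v\mapsto(A_0v,\dots,A_dv)$ is injective on $\ker E\cap\ker C$, and if the image of this subspace contains $\R e\times\dots\times\R e$ for no $e\in X\setminus\{0\}$.
\end{definition}

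\begin{lemma}\label{lem:rigid}
Let $\Sigma$ be reduced and let $\Sigma'$ be any realization. Suppose that an It\^o operator maps each $z'\in\cB_{\Sigma'}$ to some $z\in\cB_\Sigma$ with $Cz=C'z'$. Then it acts on $\cB_{\Sigma'}$ as a constant matrix $G$, and \eqref{eq:feedback} holds with some matrix $T$. (Here $G$ and $T$ need not be invertible.)
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:state}~c) we may write $z=G_1x'+\sum_\alpha V_\alpha\partial_\alpha u'$ with a finite sum, and compare coefficients. The identities $Cz=C'z'$ and $\partial_jEz=A_jz$ give
\[
CV_{i\alpha}=0,\qquad A_jV_{i\alpha}=\delta_{ij}EV_\alpha\qquad(i,j=0,\dots,d)
\]
for all words $\alpha$. Suppose that $\alpha$ is a longest word with $EV_\alpha\ne0$. Then the columns of each $V_{i\alpha}$ lie in $\ker E\cap\ker C$, and a nonzero column $e$ of $EV_\alpha$ contradicts reducedness. So $EV_\alpha=0$ for all $\alpha$, and injectivity gives $V_{i\alpha}=0$. Hence $z=G_1x'+V_\emptyset u'$ and $Ez=Tx'$ with $T=EG_1$. Applying $\partial_j$ to the last identity yields $A_jG=TA_j'$.
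\end{proof}

\begin{theorem}\label{thm:class}
Every behavior is isomorphic to $\cS^s\times\cB_\Sigma$ with a reduced state system $\Sigma$. The number $s$ is unique, and $\Sigma$ is unique up to feedback equivalence. The behavior is the full range of an It\^o operator, if and only if $\cB_\Sigma=\{0\}$.
\end{theorem}
\begin{proof}
Start with the state system from Lemma~\ref{lem:real} and discard its output map. A nonzero $v\in\ker E$ with $A_jv=0$ for all $j$ corresponds to an input that occurs in no equation, so a factor $\cS$ splits off. Next suppose that $A_jv_i=\delta_{ij}e$ for some $e\neq0$ and $v_0,\dots,v_d\in\ker E$. The $v_i$ are independent. In coordinates adapted to $e$ and the $v_i$, we have $x=(x',\xi)$ and $u=(u',u_0,\dots,u_d)$, and $u_i$ occurs only in an equation
\[
\partial_i\xi=u_i+a_i(x',\xi,u')
\]
with a linear form $a_i$. We eliminate $u_0,\dots,u_d$ by these equations and obtain an isomorphic state system in which $\xi$ is an input. Both steps lower $\dim Z$, so we arrive at a reduced system.

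By Lemma~\ref{lem:rigid} with $X'=\{0\}$, every morphism $\cS^{s'}\to\cB_\Sigma$ is a matrix $G$ with $EG=0$ and $A_jG=0$. So it is zero. An isomorphism $\cS^{s'}\times\cB_{\Sigma'}\to\cS^s\times\cB_\Sigma$ and its inverse are therefore block triangular, and the diagonal blocks are isomorphisms. Uniqueness of the rank gives $s=s'$, and Lemma~\ref{lem:rigid} gives feedback equivalence.

Finally, the range of an It\^o operator $P$ is $\ker Q$ by Theorem~\ref{thm:fp}. Its module $M(Q)$ is isomorphic to the row module of $P$, which is free. Hence the range is isomorphic to some $\cS^s$. The converse is clear.
\end{proof}

\begin{remark}
Consider state systems in which no nonzero input direction is annihilated by all $A_j$. Such a system is reduced if $m\le d$, or if the input does not enter the diffusion. For these systems, an invertible transformation that involves It\^o derivatives of any order is a static feedback transformation. In the deterministic theory, by contrast, all controllable systems with the same number of inputs are isomorphic.
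\end{remark}

\subsection{Controllability}
\begin{definition}
A behavior $\cB$ is \emph{controllable}, if for all $z_1,z_2\in\cB$ and $0<t_1<t_2$ there is a $z\in\cB$ that equals $z_1$ on $[0,t_1]$ and $z_2$ on $[t_2,\infty)$.
\end{definition}

For a state system we use the following condition on constant matrices $T,\Gamma_0,\dots,\Gamma_d$ of compatible sizes:
\begin{equation}\label{eq:cond}
TA_0=\Gamma_0TE+\sum_{j=1}^d\Gamma_jTA_j\quad\Longrightarrow\quad T=0 .
\end{equation}
Conditions of this type are known from controllability with square-integrable inputs, see \citet{G08} and the classification of \citet{LW26}. What we need in addition is a control that reaches zero smoothly. We build it from feedbacks of increasing gain, a device used for the heat equation by \citet{CN17}.

\begin{lemma}\label{lem:null}
Let a state system satisfy \eqref{eq:cond}, and let $0\le t_1<t_2$. Then there is a deterministic $C^\infty$ matrix function $F$ on $[t_1,t_2)$, constant near $t_1$ and with $EF=I$, which has the following property. For every square-integrable $\cF_{t_1}$-measurable $x(t_1)$, the closed-loop solution $z=Fx$ satisfies
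\[
\bE|\partial_\alpha z(t)|^2\le c_\alpha(t_2-t)\,\bE|x(t_1)|^2,\qquad t_1\le t<t_2,
\]
for all words $\alpha$. The constant $c_\alpha$ depends only on the system, $\alpha$ and $t_2-t_1$.
\end{lemma}
\begin{proof}
We may assume $n\ge1$. We first show that for each $\lambda>0$ there is a symmetric matrix $W\ge0$ with
\begin{equation}\label{eq:lmi}
A_0WE\tp+EWA_0\tp+\sum_{j=1}^dA_jWA_j\tp+\lambda EWE\tp<0 .
\end{equation}
Otherwise, separation from the cone of negative definite matrices gives a nonzero symmetric $T\ge0$ with
\[
\Psi:=E\tp TA_0+A_0\tp TE+\sum_{j=1}^dA_j\tp TA_j+\lambda E\tp TE\ge0 .
\]
If $TEv=0$ and $TA_jv=0$ for $j\ge1$, then $v\tp\Psi v=0$. Hence $0=\Psi v=E\tp TA_0v$, and so $TA_0v=0$. Therefore $T$ satisfies the equation in \eqref{eq:cond} for suitable $\Gamma_j$, a contradiction.

Since \eqref{eq:lmi} is strict, we may take $W>0$. Put $V:=EWE\tp$ and $F:=WE\tp V^{-1}$. Then $W\ge FVF\tp$, and thus
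\begin{equation}\label{eq:decay}
EF=I,\qquad V>0,\qquad \cA_F(V)\le-\lambda V,
\end{equation}
where $\cA_F(V):=A_0FV+VF\tp A_0\tp+\sum_{j\ge1}A_jFVF\tp A_j\tp$. For $z=Fx$, the matrix $\bE[xx\tp]$ evolves by the order preserving flow $\mathrm e^{t\cA_F}$, and $\mathrm e^{t\cA_F}V\le\mathrm e^{-\lambda t}V$. Consequently,
\begin{equation}\label{eq:moment}
\bE|x(s+t)|^2\le n|V||V^{-1}|\,\mathrm e^{-\lambda t}\,\bE|x(s)|^2 .
\end{equation}

The infimum of $|F|+|V|+|V^{-1}|$ subject to \eqref{eq:decay} is a finite semialgebraic function of $\lambda$. Such a function is bounded by a power of $\lambda$ for large $\lambda$ \citep[Sect.~2.6]{BCR98}. So there is a $K\ge2$ such that \eqref{eq:decay} with $\lambda=4^i$ has a solution with $|F_i|+|V_i|+|V_i^{-1}|\le K^i$ for every $i\ge1$.

Divide $[t_1,t_2)$ into consecutive intervals $J_i$ of length $2^{-i}(t_2-t_1)$. On $J_i$ we use $F_i$, except on a final part of relative length $K^{-2i-2}$. There we pass to $F_{i+1}$ by convex combinations, using a rescaled copy of a fixed smooth step function. During this passage the growth rate of $\bE|x|^2$ is at most $cK^{2i+2}$, so $\bE|x|^2$ grows at most by a constant factor. With \eqref{eq:moment} we get
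\[
\bE|x(t)|^2\le\exp(ci^2-2^i/c)\,\bE|x(t_1)|^2,\qquad t\in J_i .
\]
Finally, $\partial_\alpha z=F_\alpha x$, where $F_\alpha$ is a polynomial expression in $F$ and its time derivatives. Its norm on $J_i$ grows at most exponentially in $i$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:contr}
Let $\cB$ be a behavior and let $\Sigma$ be a state system with $\cB\cong\cB_\Sigma$. Then the following statements are equivalent:
\begin{enumerate}[a)]
\item $\cB$ is controllable.
\item If $G$ is an It\^o operator and $\Gamma_0,\dots,\Gamma_d$ are constant matrices such that all $v\in G\cB$ satisfy $\partial_0v=\Gamma_0v+\sum_{j\ge1}\Gamma_j\partial_jv$, then $G\cB=\{0\}$.
\item $\Sigma$ satisfies \eqref{eq:cond}.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement b) is invariant under isomorphisms, and by locality so is a). Thus we may take $\cB=\cB_\Sigma$.

For $v$ as in b), It\^o's formula gives
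\[
\tfrac{\dd}{\dd t}\bE|v|^2=2\bE[v\tp\partial_0v]+\sum_{j\ge1}\bE|\partial_jv|^2\ge-c\,\bE|v|^2 .
\]
So $v(t_2)=0$ forces $v=0$ on $[0,t_2]$. If a) holds, we can join any $z\in\cB$ to zero, and hence $Gz=0$ on $[0,t_1]$ for every $t_1$. This proves a) $\Rightarrow$ b). For b) $\Rightarrow$ c) take $v=Tx$.

Assume c). By linearity it suffices to join $z_1=(x_1,u_1)$ to zero. Choose $t'\in(t_1,t_2)$ and apply Lemma~\ref{lem:null} on $[t',t_2)$. Extend $F$ constantly to the left and write $Fx=(x,F'x)$. Let $\chi$ be a $C^\infty$ function that is one on $[0,t_1]$ and zero on $[t',\infty)$. The input $u=\chi u_1+(1-\chi)F'x$ and the initial value $x_1(0)$ give a smooth solution on $[0,t_2)$ that equals $z_1$ on $[0,t_1]$. All its It\^o derivatives are square-integrable on $[0,t_2)$ and tend to zero in mean square at $t_2$. Its extension by zero is therefore smooth.
\end{proof}

The behavior of $\dd x=u\,\dd t$ is controllable, but by Theorem~\ref{thm:class} it has no image representation. So these two properties, which agree for deterministic behaviors, are different here.

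\section{The realization problem}
We now compare the two notions of a system from Section~2. We first compute the closure of an output set. Then we show that every closed time-invariant subspace of finite order arises in this way.

\begin{definition}[Observability, coercivity]
A realization is \emph{observable}, if there is no nonzero subspace $Z_0\subseteq\ker C$ with $A_jZ_0\subseteq EZ_0$ for $j=0,\dots,d$. It is \emph{coercive}, if it is observable and
\begin{equation}\label{eq:coer}
\ker E\cap\ker C\cap\ker A_1\cap\dots\cap\ker A_d=\{0\}.
\end{equation}
\end{definition}

The drift matrix $A_0$ does not occur in \eqref{eq:coer}. A coercive realization is reduced: condition \eqref{eq:coer} gives injectivity, and it excludes $(e,0,\dots,0)$ with $e\ne0$ from the image.

\subsection{Closure of the output set}
The two reductions in the next proof are modeled on the deterministic ones, see \citet{S88} and, for the high-gain argument, \citet{W81}.

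\begin{lemma}\label{lem:reduce}
From any realization $\Sigma$ one obtains, in at most $\dim Z$ steps of linear algebra, a coercive realization whose output set has the same closure as $\cY(\Sigma)$.
\end{lemma}
\begin{proof}
Suppose that a subspace $Z_0$ violates observability. Choose a complement $X_1$ of $EZ_0$ in $X$, and a complement $Z_1\subseteq E^{-1}X_1$ of $Z_0$ in $Z$. Then $E$ is block diagonal with surjective blocks, the $A_j$ are block upper triangular, and $Cz$ depends only on the component in $Z_1$. This component solves a state system with maps $Z_1\to X_1$. By Lemma~\ref{lem:state}~a), each solution of that system can be completed to a solution of $\Sigma$. So passing to $Z_1$ preserves the output set.

Suppose next that $\Sigma$ is observable and that $v\ne0$ lies in the intersection in \eqref{eq:coer}. Then $A_0v\ne0$, since otherwise $\R v$ would violate observability. In coordinates adapted to $A_0v$ and $v$, we have $x=(x',\xi)$ and $u=(u',u'')$. The scalar input $u''$ occurs only in the drift of $\xi$, with coefficient one. We delete $u''$ and the equation for $\xi$, so that $\xi$ becomes an input. Every old output is a new output.

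Conversely, let $(x',\xi,u')$ be a smooth solution of the new system. Let $(\tilde x',\tilde\xi)$ be the state of the old system with the same initial value and the same $u'$, where $u''$ is the feedback that makes
\[
\partial_0\tilde\xi=\partial_0\xi-\kappa(\tilde\xi-\xi),\qquad\kappa>0 .
\]
The error $e=(e',e''):=(\tilde x'-x',\tilde\xi-\xi)$ satisfies $\partial_0e''=-\kappa e''$ and $|\partial_je'|\le c|e|$ for all $j$. Moreover, $|\partial_je''|\le c|e|+g$ for $j\ge1$, where $g\in\cL$ does not depend on $\kappa$. It\^o's formula yields
\[
\bE|e(t)|^2+2\kappa\|e''\|_t^2\le c\|e\|_t^2+c\|g\|_t^2 .
\]
By Gronwall's inequality, $\|e''\|_\tau^2=O(1/\kappa)$. The process $e'$ solves the new state system with input $(e'',0)$ and zero initial value. So $e'$ also tends to zero as $\kappa\to\infty$, and the outputs converge. Since smooth solutions are dense, the two output sets have the same closure.

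Each step lowers $\dim Z$, and a realization to which neither step applies is coercive.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $\Sigma$ be coercive and $0<\tau<\tau'$. Then there is a constant $c$ such that all solutions satisfy
\begin{equation}\label{eq:apriori}
\sup_{t\le\tau}\bE|x(t)|^2+\|z\|_\tau^2\le c\,\|Cz\|_{\tau'}^2 .
\end{equation}
In particular, $\cY(\Sigma)$ is closed, and a solution is determined by its output.
\end{lemma}
\begin{proof}
Consider the space $Z^\sharp$ of tuples $(p,p_0,\dots,p_d,\eta)$ with
\begin{equation}\label{eq:adjoint}
A_0\tp p+E\tp p_0+\sum_{j=1}^dA_j\tp p_j+C\tp\eta=0 .
\end{equation}
By \eqref{eq:coer}, every $p\in\R^n$ occurs in such a tuple. So the equations $\partial_jp=p_j$ define a state system on $Z^\sharp$.

This system satisfies \eqref{eq:cond}. Indeed, suppose that $Tp_0-\Gamma_0Tp-\sum_{j\ge1}\Gamma_jTp_j$ vanishes on $Z^\sharp$. Then it equals $Y\tp$ times the left-hand side of \eqref{eq:adjoint} for some matrix $Y$. This means
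\[
EY=T\tp,\qquad A_jY=-EY\Gamma_j\tp\quad(j=0,\dots,d),\qquad CY=0 .
\]
Observability, applied to $\im Y$, gives $Y=0$ and thus $T=0$.

Let $z$ be a solution of $\Sigma$, let $y=Cz$ and $\delta=\tau'-\tau$, and fix $t\le\tau$. Lemma~\ref{lem:null} gives a solution of the adjoint system on $[t,t+\delta]$ with $p(t)=x(t)$, $p(t+\delta)=0$ and $\bE\int_t^{t+\delta}|\eta|^2\dd s\le c\,\bE|x(t)|^2$. By the product rule and \eqref{eq:adjoint}, the drift of $p\tp x$ is $-\eta\tp y$. Its stochastic integrals are martingales, because $p$ and $x$ have square-integrable suprema and integrands. Hence
\[
\bE|x(t)|^2=\bE\int_t^{t+\delta}\eta\tp y\,\dd s\le c\,\big(\bE|x(t)|^2\big)^{1/2}\|y\|_{\tau'} .
\]
This bounds the first term in \eqref{eq:apriori}. It\^o's formula for $|x|^2$ now gives
\[
\sum_{j=1}^d\|A_jz\|_\tau^2\le\bE|x(\tau)|^2+c\|x\|_\tau\|z\|_\tau\le c\|y\|_{\tau'}^2+c\|y\|_{\tau'}\|z\|_\tau .
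\]
By \eqref{eq:coer} we have $|z|\le c\big(|x|+|y|+\sum_{j\ge1}|A_jz|\big)$, and \eqref{eq:apriori} follows. If a sequence of outputs converges, then so do the solutions and their initial states. The limit is a solution, so $\cY(\Sigma)$ is closed.
\end{proof}

\begin{example}
Let $d=1$. The equation $\partial_1y_1=y_2$ has the realization $\dd y_1=u\,\dd t+y_2\,\dd w$. The second reduction removes the state, so the solutions are dense in $\cL\times\cL$. If we add the equation $\partial_0y_1=0$, we get the coercive realization $\dd y_1=y_2\,\dd w$, and both equations survive in the closure. Whether an equation survives thus depends on the other equations of the system.
\end{example}

\subsection{Systems of finite order}
\begin{lemma}\label{lem:axioms}
Every closed time-invariant subspace $\cY\subseteq\cL^q$ of finite order $n$ is the output set of a realization.
\end{lemma}
\begin{proof}
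The space $\cY_0$ is closed. It is invariant under all $\sigma_{t,H}$, since a composition of two such maps has the same form. By \eqref{eq:split} and approximation with simple random elements, we obtain the following concatenation property:
\begin{equation}\label{eq:concat}
y\in\cL^q,\quad y=0\text{ on }[0,t],\quad\theta_ty\in\cY_0\text{ a.s.}\qquad\Longrightarrow\qquad y\in\cY_0 .
\end{equation}

\emph{Step 1: A regular state map.}
Write $\langle\eta,y\rangle:=\bE\int_0^\infty\eta\tp y\,\dd t$, and let $\|\cdot\|$ be the corresponding Hilbert space norm. By the Hahn--Banach theorem there is an $\eta\in\cL^{q\times n}$, vanishing after some time $\tau_0$, such that $\varphi(y):=\langle\eta,y\rangle$ maps $\cY$ onto $\R^n$ with kernel $\cY_0$.

The maps $\sigma_{t,\Omega}$ form a semigroup of isometries for $\|\cdot\|$. It is strongly continuous, as one checks on the dense set of processes $g(s,w(s\wedge s_1),\dots,w(s\wedge s_r))$ with continuous compactly supported $g$. Its adjoint $S_t\eta=\bE[\theta_t\eta]$ is therefore a strongly continuous contraction semigroup. Each $S_t\eta$ annihilates $\cY_0$ and vanishes after $\tau_0$. Since $\cY/\cY_0$ is finite-dimensional, we may replace $\eta$ by $\varepsilon^{-1}\int_0^\varepsilon S_t\eta\,\dd t$ with a small fixed $\varepsilon$ without losing the properties of $\varphi$. Then $\|S_h\eta-\eta\|\le ch$, and \eqref{eq:split} gives
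\begin{equation}\label{eq:eta}
\|\eta\|_h^2+\bE\|\theta_h\eta-S_h\eta\|^2=\|\eta\|^2-\|S_h\eta\|^2\le ch .
\end{equation}

For $y\in\cY_0$ and $H\in\cF_h$ we have $\bE[1_H\langle\theta_h\eta,y\rangle]=\langle\eta,\sigma_{h,H}y\rangle=0$. By separability, $\theta_h\eta$ annihilates $\cY_0$ almost surely. Hence $\langle\theta_h\eta,\cdot\rangle=\Pi_h\varphi$ on $\cY$ with an $\cF_h$-measurable matrix $\Pi_h$. Evaluating at fixed preimages of the unit vectors under $\varphi$, we get for $h\le1$ that
\begin{equation}\label{eq:pi}
|\bE\Pi_h-I|\le ch,\qquad\bE|\Pi_h-I|^2\le ch .
\end{equation}

\emph{Step 2: The state is an It\^o process.}
For $y\in\cY$ put $x(t):=\varphi(\theta_ty)$. By \eqref{eq:split}, $\bE|x(t)|^2\le c\|y\|_{t+\tau_0}^2$. Splitting $\langle\eta,y\rangle$ at time $h$ gives
\[
x(0)=\bE\int_0^h\eta\tp y\,\dd t+\bE[\Pi_hx(h)] .
\]
With $\Delta:=x(h)-x(0)$, this reads
\[
-\bE\Delta=\bE\int_0^h\eta\tp y\,\dd t+(\bE\Pi_h-I)x(0)+\bE[(\Pi_h-I)\Delta] .
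\]
From \eqref{eq:eta} and \eqref{eq:pi} we conclude that
\begin{equation}\label{eq:drift}
|\bE\Delta|^2\le ch\big(\|y\|_h^2+h|x(0)|^2+\bE|\Delta|^2\big),
\end{equation}
where $c$ does not depend on $y$ or on $h\le1$.

Fix $y$ and $\tau$, and take a partition $(t_i)$ of $[0,\tau]$ with steps $h_i\le1$. Let $\Delta_i:=x(t_{i+1})-x(t_i)$, and let $a$ be the step process with value $h_i^{-1}\bE[\Delta_i\,|\,\cF_{t_i}]$ on $[t_i,t_{i+1})$. We apply \eqref{eq:drift} to $\theta_{t_i}y$, take expectations, and sum. This gives $\|a\|_\tau^2\le c+c\sum_i\bE|\Delta_i|^2$. On the other hand,
\[
\sum_i\bE|\Delta_i|^2=\bE|x(\tau)|^2-|x(0)|^2-2\sum_ih_i\,\bE[x(t_i)\tp a(t_i)]\le c+c\|a\|_\tau .
\]
So $\|a\|_\tau$ is bounded independently of the partition. Let $\bar a$ be a weak cluster point of these processes, where partitions are ordered by refinement. For $s<t\le\tau$ and $H\in\cF_s$, the identity
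\[
\bE\big[1_H(x(t)-x(s))\big]=\bE\Big[1_H\int_s^ta\,\dd r\Big]
\]
holds for every partition that contains $s$ and $t$. Hence it holds for $\bar a$. Thus $x(t)-\int_0^t\bar a\,\dd r$ is a square-integrable martingale on $[0,\tau]$. As $\tau$ is arbitrary, the martingale representation theorem shows that $x$ has a modification which is an It\^o process.

\emph{Step 3: The realization.}
Define the linear map
\[
\zeta[y]:=(x,\partial_0x,\dots,\partial_dx,y),\qquad y\in\cY .
\]
It satisfies $\zeta[\theta_ty]=\theta_t\zeta[y]$ almost surely. Let $Z\subseteq\R^{(d+2)n+q}$ be the smallest subspace in which every $\zeta[y]$ takes its values almost everywhere. Let $E,A_0,\dots,A_d,C$ be the coordinate projections on $Z$. Continuity of $x$ gives $\varphi(y)=x(0)\in EZ$, so $E$ is onto. We have obtained a realization $\Sigma$ with $\cY\subseteq\cY(\Sigma)$.

For each $y$ and almost every $t$, the random variable $\zeta[y](t)$ is square-integrable and lies in $Z$ almost surely, and Lebesgue's differentiation theorem in $L^2(\Omega)$ gives
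\begin{equation}\label{eq:lebesgue}
\frac1h\,\bE\int_t^{t+h}\big|\zeta[y](s)-\zeta[y](t)\big|^2\dd s\to0\qquad(h\to0).
\end{equation}
By minimality of $Z$, there are finitely many such pairs $(y_i,t_i)$ for which the supports of the laws of $\zeta[y_i](t_i)$ span $Z$. Choose one sequence $h\to0$ along which, for all $i$, the limit \eqref{eq:lebesgue} holds almost surely with $\bE$ replaced by $\bE[\,\cdot\,|\cF_{t_i}]$. Avoiding null sets, we can select a basis of $Z$ among the vectors $\zeta[y_i](t_i,\omega)$. To each basis vector we assign the trajectory $(\theta_{t_i}y_i)(\omega)\in\cY$. This defines a linear map $Y:Z\to\cY$ with
\begin{equation}\label{eq:local}
\varphi(Yv)=Ev,\qquad\|\zeta[Yv]-v\|_h^2\le\varepsilon_hh|v|^2,
\end{equation}
where $\varepsilon_h\to0$ along the chosen sequence.

\emph{Step 4: Every output of $\Sigma$ lies in $\cY$.}
As $\cY$ is closed, it suffices to approximate the output of a smooth solution $z=(x,u)$ on a given interval $[0,\tau]$. Let $h\le1$ belong to the chosen sequence, and put $N:=\lceil\tau/h\rceil$. Start with the trajectory $Y(x(0),u(0))$. For $i=1,\dots,N-1$, let $x_i$ be the state of the current trajectory at time $ih$, and replace its restart at $ih$ by $Y(x_i,u(ih))$. The old and the new restart have the same value under $\varphi$. By \eqref{eq:concat}, each replacement keeps the trajectory in $\cY$. Call the final trajectory $y^h$.

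The pieces $\zeta[Y(x_i,u(ih))]$ have matching states at the grid points. So they form a solution $z^h=(x^h,u^h)$ of $\Sigma$ with $x^h(0)=x(0)$ and $Cz^h=y^h$. Let $\bar u^h$ be the step process with value $u(ih)$ on $[ih,(i+1)h)$. By \eqref{eq:local} and Lemma~\ref{lem:state}~a),
\[
\|u^h-\bar u^h\|_{Nh}^2\le c\,\varepsilon_h\sum_{i=0}^{N-1}h\,\bE\big[|x^h(ih)|^2+|u(ih)|^2\big]\le c\,\varepsilon_h\big(1+\|u^h\|_{Nh}^2\big).
\]
All norms here are finite, and $\bar u^h\to u$ because $u$ is continuous in mean square. It follows that $\|u^h\|_{Nh}$ stays bounded and that $\|u^h-u\|_\tau\to0$. Hence $\|y^h-Cz\|_\tau\to0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For a set $\cY\subseteq\cL^q$ the following statements are equivalent:
\begin{enumerate}[a)]
\item $\cY$ is a closed time-invariant subspace of finite order.
\item $\cY$ is the closure of $\{Cz:z\text{ solves \eqref{eq:sdae} with }f=0\}$ for some constant matrices $E,A_0,\dots,A_d,C$.
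\item $\cY$ is the closure of a behavior.
\item $\cY$ is the output set of a coercive realization $\Sigma$.
\end{enumerate}
If they hold, then:
\begin{enumerate}[i)]
\item The order of $\cY$ is the number of states of $\Sigma$.
\item The set $\cY\cap\cS^q$ equals $C\cB_\Sigma$, with the output map of $\Sigma$, and is a behavior.
\item The coercive realization is unique up to feedback equivalence.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:axioms} gives a) $\Rightarrow$ b). Under b), Theorem~\ref{thm:wp} shows that $\cY$ is the closure of the output set of a realization. Under c), the same follows from Lemma~\ref{lem:real} and the density of smooth solutions. In both cases, Lemmas~\ref{lem:reduce} and~\ref{lem:closed} give d).

Assume d). The set $C\cB_\Sigma$ is dense in $\cY$, and it is a behavior by Theorem~\ref{thm:fp}~b). As $\cY$ is closed by Lemma~\ref{lem:closed}, c) holds. Moreover, $\cY$ is time-invariant, because restarts of solutions are almost surely solutions.

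We claim that an output $y=Cz$ belongs to $\cY_0$ exactly when $x(0)=0$. If $x(0)=0$, then each $\sigma_{t,H}z$ is a solution, so $y\in\cY_0$. Conversely, let $\sigma_{1,\Omega}y=C\tilde z$ with a solution $\tilde z$. By \eqref{eq:apriori} with $\tau'=1$, its state vanishes on $[0,1)$, and hence at time $1$. The solutions $\theta_1\tilde z$ and $z$ have the same output, so they agree and $x(0)=0$. The map $y\mapsto x(0)$ is well-defined by Lemma~\ref{lem:closed}, and it is onto $\R^n$. This proves a) and i).

For ii), let $y\in\cY$ be smooth, and add the equation $0=(Cz-y)\,\dd t$ to $\Sigma$. The resulting system has smooth data and is solvable. By Theorem~\ref{thm:wp} it has a smooth solution, so $y\in C\cB_\Sigma$.

For iii), note that $P_\Sigma z=0$ and $Cz=0$ imply $z=0$. By Theorem~\ref{thm:fp}~c), $I=G_1P_\Sigma+G_2C$ with It\^o operators $G_1,G_2$. Let $\Sigma'$ be a second coercive realization of $\cY$. By ii), the operator $G_2C'$ maps each $z'\in\cB_{\Sigma'}$ to the solution of $\Sigma$ with the same output. Lemma~\ref{lem:rigid} shows that it acts as a constant matrix which satisfies \eqref{eq:feedback}. Exchanging $\Sigma$ and $\Sigma'$ gives the inverses of $G$ and $T$.
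\end{proof}

\begin{remark}
\begin{enumerate}[a)]
\item Intersections of two closed time-invariant subspaces of finite order are again of this kind. So are the closures of their sums and of their projections onto some of the variables. Indeed, by d) all these sets have the form in b). This is the elimination theorem in mean square.
\item The outputs of a homogeneous descriptor system, with free initial state, approximate every process in $\cL^q$, if and only if the reduction of Lemma~\ref{lem:reduce} ends with $X=\{0\}$ and an invertible $C$. This follows from iii). For example, consider $\dd x=u\,\dd t+\varepsilon u\,\dd w$ with $y=x$. Its outputs are dense for $\varepsilon=0$. For every $\varepsilon\ne0$ it is coercive, so only processes with $\partial_1y=\varepsilon\,\partial_0y$ can be approximated.
\end{enumerate}
\end{remark}

\section{Conclusions and Outlook}
We have shown that linearity, time-invariance, mean-square closedness and finite order characterize the closures of the output sets of homogeneous stochastic descriptor systems with constant coefficients. Multiplicative noise is not put into these assumptions. It is the general form of the dynamics that they allow. On smooth processes, the free algebra of drift and diffusion operators takes the place of the polynomial ring $\R[s]$. The fundamental principle, duality and elimination carry over from the deterministic theory, while the classification and the effect of taking closures change.

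Our results are restricted to finitely many equations with constant coefficients and to Wiener noise, and Theorem~\ref{thm:wp} needs smooth data. Time-varying or random coefficients would require a treatment of rank changes. Jump noise with infinitely many jump sizes would require infinitely many generators. There are also natural closed time-invariant subspaces of infinite order, such as the square-integrable martingales of the form $g(t,w(t))$. We leave their description open.

\end{document}
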